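\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}

\title{No warm start needed: the mixing time of\\ Microcanonical Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microcanonical Langevin Monte Carlo (MCLMC) samples a distribution $e^{-S}$ with a particle of unit speed whose direction diffuses. Robnik and Seljak gave a geometric ergodicity theorem for smooth convex potentials in a periodic box, with unspecified constants. We make this theorem quantitative on all of $\R^d$. For an $m$-convex, $M$-smooth potential with $\kappa=M/m$ and naturally scaled noise, we prove convergence in total variation from every starting point, at a rate at least of order $\sqrt{m/d}/(1+\log\kappa)$. The prefactor is $d\kappa$ times an explicit function of the initial potential energy per dimension. From the mode, accuracy $\varepsilon$ is therefore reached in time $O(\sqrt{d/m}\,(1+\log\kappa)\log(d\kappa/\varepsilon))$. Up to logarithms, this is $d$ times shorter than the time obtained from $L^2$ hypocoercivity for a cold start, even with the best possible $L^2$ rate. A lower bound for the Gaussian target shows that, for bounded $\kappa$ and fixed accuracy, the dependence on the dimension and on the initial energy is optimal, including the factor $\log d$.
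\end{abstract}

\section{Introduction}

A Markov chain that samples a density proportional to $e^{-S(x)}$ on $\R^d$ is usually launched from a single point, such as the output of an optimizer. The time it needs to forget this point is a basic part of its cost, and in high dimension the main concern is how this time grows with $d$.

Microcanonical Langevin Monte Carlo \citep{RS} adds noise to the constant-speed dynamics of \citet{ESH} and \citet{MCHMC}. \citet{RS} give a theorem that its expectation values converge geometrically, with error at most $Ce^{-\lambda t}\phi(z_0)$ from the initial state $z_0$. They take $S$ to be smooth and convex and impose periodic boundary conditions. The constants $C$ and $\lambda$ are not estimated.

The same process is known as the fiber lay-down or spherical velocity Langevin process. Its geometric ergodicity in the plane was studied by \citet{KSW}. Exponential decay in $L^2$ was shown by \citet{DKMS} for $d=2$, and by \citet{GKMS} and \citet{GS} in every dimension, under a Poincar\'e inequality and a growth condition on the Hessian. The rates are computable, but $L^2$ estimates are efficient only from a warm start. The $L^2$ norm of a cold start is typically exponentially large in $d$, so the resulting bound is of order $d$ relaxation times.

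It is natural to ask whether a logarithmic number of relaxation times is enough. For standard underdamped Langevin dynamics it is: the sharp $L^2$ rate of \citet{CLW} has been extended to relative entropy by \citet{Lu} and to R\'enyi divergences by \citet{LiLu}. Related results and obstructions for randomized Hamiltonian Monte Carlo and other piecewise deterministic samplers are in \citet{MW}, \citet{MSWW} and \citet{LuLuoA,LuLuoB}. MCLMC differs from Langevin dynamics in two ways. Its force depends on the velocity, which spoils the convexity argument behind the entropy estimate. Moreover, no fixed time halves the entropy of all initial laws, because a particle of unit speed that starts at a large distance stays far away for a long time.

We show that the answer for MCLMC is nevertheless positive. Let $mI\le\nabla^2S\le MI$, $\kappa=M/m$ and $\sigma_0=(S(x_0)-\min S)/(d-1)$. If the noise decorrelates the velocity on the time scale $\sqrt{d/m}$, the total variation error is below $\varepsilon$ after time
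\begin{equation}\label{eq:intro}
C\sqrt{\frac dm}\,\Big[\sqrt{\sigma_0}+(1+\log\kappa)\Big(\min\{\sigma_0,\kappa^2\}+\log\frac{d\kappa}{\varepsilon}\Big)\Big].
\end{equation}
Here $\sqrt{d/m}$ is the time needed merely to cross the typical set of the Gaussian with Hessian $mI$. To our knowledge, this is the first bound for MCLMC from a point, or from a cold start, that is within logarithms of this time.

In Section \ref{sec:dynamics} we fix the notation and treat warm starts. In Section \ref{sec:lyapunov} we construct two Lyapunov functions. The second one, built from the projections onto all sublevel sets of $S$, is the main new tool. In Section \ref{sec:entropy} we combine it with a transport argument to show that an entropy of order $1+1/d$ contracts, up to a small error. In Section \ref{sec:smoothing} we replace the starting point by a smooth density. The main theorem is proved in Section \ref{sec:geometric}, and the lower bound in Section \ref{sec:gaussian}.

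\section{Stochastic dynamics}\label{sec:dynamics}

Let $d\ge2$ and $n=d-1$. The state is $z=(x,u)\in\cM=\R^d\times S^{d-1}$, and MCLMC is the Stratonovich equation
\begin{equation}\label{eq:sde}
dx=u\,dt,\qquad du=-\frac1nP(u)\nabla S(x)\,dt+\eta P(u)\circ dW,\qquad P(u)=I-uu^T,
\end{equation}
with $\eta>0$. Its stationary distribution is $\pi\propto e^{-S(x)}dx\,du$, where $du$ is the uniform probability measure on the sphere. We assume
\begin{equation}\label{eq:assumption}
S\in C^2(\R^d),\qquad mI\le\nabla^2S\le MI,\qquad m>0,
\end{equation}
and define
\[
\kappa=\frac Mm,\quad K=1+\log\kappa,\quad \ell=\min\{d,K\},\quad
\sigma=\frac{S-\min S}{n},\quad t_*=\sqrt{\frac nm},\quad \gamma=\frac{n\eta^2t_*}{2}.
\]
The number $\gamma$ is the decorrelation rate of the velocity in units of $1/t_*$. \emph{All constants $c,C,C_0,C_1,\ldots$ are positive and depend only on $\gamma$.} For $\gamma=1$ they are universal. The values of $c$ and $C$ may change from line to line. Since $d\kappa\ge2$, constants can be absorbed in powers of $d\kappa$.

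In the proofs we put the minimum of $S$ at the origin and measure length and time in units of $t_*$. Then $I\le\nabla^2\sigma\le\kappa I$, and hence
\begin{equation}\label{eq:convex}
\tfrac12|x|^2\le\sigma\le x\cdot\nabla\sigma,\qquad 2\sigma\le|\nabla\sigma|^2\le2\kappa\sigma,\qquad|\nabla\sigma|\le\kappa|x|.
\end{equation}
With $\nabla_u$ and $\Delta_u$ the gradient and Laplacian on the sphere, the generator is
\[
\cL=B+\frac\gamma n\Delta_u,\qquad B=u\cdot\nabla_x-\nabla\sigma\cdot\nabla_u,\qquad \Delta_uu=-nu.
\]
We take $S\in C^\infty$ until the last step of the proof of Theorem \ref{thm:main}.

The transition semigroup $\cP_t$ preserves $C_c^\infty(\cM)$, because the stochastic flow is smooth and the speed is one. This space is therefore a core for $\cL$ in $L^2(\pi)$. The drift $B$ is antisymmetric in $L^2(\pi)$. Densities, always taken relative to $\pi$, thus evolve by $\cP_t^*=\cR\cP_t\cR$, where $\cR f(x,u)=f(x,-u)$. For a measure $\alpha$ we write $\alpha\cP_t$ for its evolution and $|\alpha|$ for its mass. We use $\|\alpha\|_{\TV}=\sup_A|\alpha(A)|$ and $\Ent(g)=\int g\log g-(\int g)\log\int g$.

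Let $w=e^{-\sigma}$. The vector $wu$ is, up to a constant, the momentum in the Hamiltonian formulation of the dynamics \citep{ESH,MCHMC}. It satisfies $B(wu)=-w\nabla\sigma$, an equation in which the projector no longer appears. So for any locally Lipschitz vector field $\xi(x)$, almost everywhere,
\begin{equation}\label{eq:key}
B(w\,u\cdot\xi)=w\,\big(u\cdot(\nabla\xi)u-\xi\cdot\nabla\sigma\big),\qquad
\cL(w\,u\cdot\xi)=(B-\gamma)(w\,u\cdot\xi).
\end{equation}
We will use this identity with three different choices of $\xi$.

\begin{lemma}[Velocity moments]\label{lem:sphere}
Let $g>0$ be smooth on the sphere, and put
\[
q=\int g\,du,\quad j=\int ug\,du,\quad \Sigma=\frac1q\int uu^Tg\,du,\quad \mathcal I(g)=\frac1n\int\frac{|\nabla_ug|^2}{g}\,du.
\]
Then
\[
\Ent(g)\le\frac{\mathcal I(g)}2,\quad \frac{d|j|^2}{q}\le2\mathcal I(g),\quad -q\log\det(d\Sigma)\le \mathcal I(g),\quad q\|\Sigma\|_{\mathrm{op}}\le\frac2d\big(q+\mathcal I(g)\big).
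\]
\end{lemma}

\begin{proof}
The first bound is the logarithmic Sobolev inequality on the sphere \citep{Weissler,MuW}. The second follows from $nj=\int\nabla_ug\,du$ and the Cauchy--Schwarz inequality.

Multiply a velocity of law $g\,du/q$ by an independent radius, distributed as the norm of a standard Gaussian vector in $\R^d$. The product has second moment matrix $d\Sigma$, and its entropy relative to the standard Gaussian is $\Ent(g)/q$. Centered Gaussians maximize the differential entropy for given second moments. So the eigenvalues $\lambda_i$ of $d\Sigma$ obey
\[
q\sum_i(\lambda_i-1-\log\lambda_i)\le2\Ent(g)\le \mathcal I(g).
\]
The third bound follows from $\sum_i\lambda_i=d$. The fourth follows because each term is nonnegative and at least $\lambda_i/2-1$.
\end{proof}

The next lemma is an $L^2$ estimate of the type proved by \citet{GS}. We need constants free of $d$ and $\kappa$, so we include a proof. It uses an elliptic test function as in \citet{DMS}, a lower bound on singular values \citep[cf.][]{EL}, and the reflection $\cR$, whose spectral consequences were exploited by \citet{HHS}.

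\begin{lemma}[Warm start]\label{lem:warm}
If $0\le\alpha\le A\pi$, then $\|\alpha\cP_t-|\alpha|\pi\|_{\TV}\le CAe^{-ct}$.
\end{lemma}

\begin{proof}
Norms are those of $L^2(\pi)$. Let $\Pi$ be the average over $u$ and $f^\perp=f-\Pi f$. For real $\varphi\in C_c^\infty(\R^d)$ put
\[
\psi=w\,u\cdot\nabla\varphi,\qquad h=w\,\big(\Delta\varphi-(d+1)\nabla\sigma\cdot\nabla\varphi\big).
\]
The integrated Bochner formula for the measure $w^2\pi\propto e^{-(d+1)\sigma}$ gives
\[
\|h\|^2\ge\|w\nabla^2\varphi\|^2+(d+1)\|w\nabla\varphi\|^2 ,
\]
with the Hilbert--Schmidt norm on matrices. For a symmetric matrix $H$, the variance of $u\cdot Hu$ on the sphere is at most $2|H|^2/d^2$. Using \eqref{eq:key} we obtain
\[
\Pi B\psi=\frac{h+w\Delta\varphi/d}{d+1},\quad \|w\Delta\varphi\|\le\sqrt d\,\|h\|,\quad
\|(B\psi)^\perp\|\le\frac{\sqrt2\,\|h\|}d,\quad\|\psi\|\le\frac{\|h\|}d.
\]
Take a real $f\in C_c^\infty(\cM)$, and subtract a constant from $\Pi f$ to get a function $q$ orthogonal to $w$. Then
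\[
\langle\cL f,\psi\rangle=-\langle q,\Pi B\psi\rangle-\langle f^\perp,(B\psi)^\perp+\gamma\psi\rangle.
\]
The operator $\Delta-(d+1)\nabla\sigma\cdot\nabla$ is essentially self-adjoint on $C_c^\infty(\R^d)$ in $L^2(e^{-(d+1)\sigma}dx)$, and its kernel consists of the constants \citep[Section 3.2]{BGL}. So the functions $h$ are dense among the functions of $x$ orthogonal to $w$. Letting $h\to q$ gives
\[
\frac{d-\sqrt d}{d+1}\,\|q\|\le\|\cL f\|+(\sqrt2+\gamma)\|f^\perp\|.
\]
Since $\|f-\pi(f)\|\le\|q\|+\|f^\perp\|$, every complex $f$ of mean zero in the domain of $\cL$ satisfies
\begin{equation}\label{eq:singular}
\|f\|\le C\big(\|\cL f\|+\|f^\perp\|\big).
\end{equation}

Let such an $f$ have norm one, let $\omega\in\R$, and suppose that $\epsilon=\|(\cL-i\omega)f\|\le\gamma/4$. The Poincar\'e inequality on the sphere gives $\gamma\|f^\perp\|^2\le-\operatorname{Re}\langle\cL f,f\rangle\le\epsilon$. Hence $\langle f,\cR f\rangle\ge1-2\|f^\perp\|^2\ge\frac12$. The number $\langle\cL f,\cR f\rangle$ is real because $\cR\cL$ is symmetric. Taking the imaginary part of $\langle(\cL-i\omega)f,\cR f\rangle$ therefore gives $|\omega|\le2\epsilon$. Now \eqref{eq:singular} yields $1\le C(3\epsilon+\sqrt{\epsilon/\gamma})$, so $\epsilon\ge c$.

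\citet[Theorem 1.3]{Wei} proved that if the generator of a contraction semigroup on a Hilbert space satisfies $\|(\cL-i\omega)f\|\ge c\|f\|$ for all real $\omega$, then the semigroup has norm at most $5e^{-ct}$. We apply this on the functions of mean zero and pass to the adjoint.
\end{proof}

\section{Lyapunov functions}\label{sec:lyapunov}

The first Lyapunov function brings the particle in from very high energy. It is built from $u\cdot\nabla S$, the observable used by \citet{RS}.

\begin{lemma}[Return from high energy]\label{lem:far}
There are $C_0\ge5$ and $c_0\le1$ with the following property. Let $s_*=C_0\kappa^2$, and let $\tau$ be the first time at which $\sigma\le s_*$. Then $\E_ze^{c_0\tau}\le e^{\sqrt{\sigma(x)}}$.
\end{lemma}

\begin{proof}
Let $p=u\cdot\nabla\sigma$ and $v=|\nabla\sigma|^2-p^2=|\nabla_up|^2$. We have $B\sigma=p$, $Bp\le\kappa-v$ and $\Delta_up=-np$. Put $b=1/(3\gamma)$, $b_\pm=b\pm b/2$ and $V_\pm=\exp(\sigma/3+b_\pm p)$. Since $\gamma b_\pm\le\frac12$,
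\[
\frac{\cL V_\pm}{V_\pm}\le\frac p3+b_\pm(\kappa-v-\gamma p)+\frac\gamma nb_\pm^2v\le\mp\frac p6+\frac{3b}2\kappa-\frac b4v.
\]
For $V=V_++V_-$ we have $V_+-V_-=V\tanh(bp/2)$, so
\begin{equation}\label{eq:V}
\frac{\cL V}V\le\frac{3b}2\kappa-\frac b4v-\frac p6\tanh\frac{bp}2\le C\kappa-c|\nabla\sigma|.
\end{equation}
The last step uses $p\tanh(bp/2)\ge c|p|-C$ and $v\ge|\nabla\sigma|-|p|-1$.

For large $C_0$, \eqref{eq:convex} shows that $1\le\log V\le\sigma$ and $\cL V\le-c\sqrt\sigma\,V$ on $\{\sigma\ge s_*\}$. The function $F(V)=\exp\sqrt{\log V}$ is increasing and concave for $V\ge e$. On this set, therefore, $\cL F(V)\le F'(V)\cL V\le-c_0F(V)$. Optional stopping completes the proof.
\end{proof}

Estimates obtained from \eqref{eq:key} carry the weight $w$, which is small at high energy. The second Lyapunov function will let us remove this weight at a cost of only $K=1+\log\kappa$. It is bounded. Its drift is negative at high energy, apart from a quadratic form in $u$ of bounded trace, whose average over the sphere is $O(1/d)$.

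\begin{lemma}[Bounded Lyapunov function]\label{lem:tail}
There are a locally Lipschitz function $\Phi(x,u)$, linear in $u$, with $|\Phi|\le C$, and a measurable field of positive semidefinite matrices $Q(x)$ with $\tr Q\le4$, such that almost everywhere and for all $\beta\in\R$,
\begin{equation}\label{eq:tail}
\cL\Phi+\beta\Phi\le-\frac cK+Cw+C(1+\beta^2)\,u\cdot Qu.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Construction}. For $k\in\R$ let $T_k$ be the nearest point projection onto the convex set $\Omega_k=\{\sigma\le\max(k,0)\}$. For $k\le0$ this set is $\{0\}$. Write $x-T_kx=r_ke_k$ with $r_k\ge0$ and $|e_k|=1$. With $\theta=1/K$ and $\langle x\rangle=\sqrt{1+|x|^2}$, define
\[
\Phi_0=w\int_\R \exp(k)\,r_k^{1+\theta}\,u\cdot e_k\,dk,\qquad\Phi=\langle x\rangle^\theta\Phi_0.
\]
The fields $r_k^{\theta}(x-T_kx)$ are locally Lipschitz uniformly in $k$, and vanish for $k\ge\sigma(x)$. We may thus apply \eqref{eq:key} under the integral.

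Fix $x\ne0$ and use the variable $y=\sigma(x)-k>0$, writing $r(y)$ and $\hat e(y)$ for $r_k$ and $e_k$. The map $T_k$ is monotone, so $u\cdot(I-\nabla T_k)u\le1$. Also $\nabla r_k=e_k$. Strong convexity gives $(x-T_kx)\cdot\nabla\sigma\ge\min(y,\sigma)+r^2/2$. Hence
\begin{equation}\label{eq:BPhi}
B\Phi_0\le\int_0^\infty e^{-y}r^\theta\Big[1-\min(y,\sigma)-\frac{r^2}2+\theta(u\cdot\hat e)^2\Big]dy.
\end{equation}

\underline{The distance profile}. Convexity of $\sigma$ gives $(1-s)\Omega_k+s\Omega_{k'}\subset\Omega_{(1-s)k+sk'}$ for $k,k'\ge0$ and $0\le s\le1$. Thus $r$ is convex on $[0,\sigma]$. It is also continuous, with $r(0)=0$ and $r(y)=|x|$ for $y\ge\sigma$. In particular $yr'\ge r$ on $(0,\sigma)$. Integrating by parts with $(1-y)e^{-y}=(ye^{-y})'$,
\begin{align}
\int_0^\infty e^{-y}r^\theta\big(1-\min(y,\sigma)\big)dy
&=\sigma w|x|^\theta-\theta\int_0^\sigma ye^{-y}r^{\theta-1}r'\,dy+(1-\sigma)w|x|^\theta\nonumber\\
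&\le w|x|^\theta-\theta\int_0^\sigma e^{-y}r^\theta\,dy.\label{eq:parts}
\end{align}

Convexity of $r$ also gives $r\le y|x|/\sigma$ for all $y$. By \eqref{eq:convex}, $r^2\le r|x|\le2y$. In the other direction, $y\le r|\nabla\sigma(x)|\le\kappa r|x|$ for $y\le\sigma$. Since $\kappa^\theta\le e$, the weight $a(y)=(\langle x\rangle r(y))^\theta$ satisfies
\begin{equation}\label{eq:a}
a(y)\le1+3y\quad\text{for all }y,\qquad a(y)\ge y/e\quad\text{for }y\le\min(1,\sigma).
\end{equation}
It follows that $\Phi=\int_0^\infty e^{-y}a\,r\,(u\cdot\hat e)\,dy$ is bounded, and that the matrix $Q=\int_0^\infty e^{-y}a\,\hat e\hat e^T\,dy$ has trace at most $4$.

\underline{The drift}. We have
\[
(\cL+\beta)\Phi=\langle x\rangle^\theta B\Phi_0+\Big(\beta-\gamma+\theta\frac{u\cdot x}{\langle x\rangle^2}\Big)\Phi.
\]
The last coefficient is at most $b=|\beta|+\gamma+1$ in absolute value, and $br|u\cdot\hat e|\le r^2/4+b^2(u\cdot\hat e)^2$. With \eqref{eq:BPhi} and \eqref{eq:parts} this gives
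\[
(\cL+\beta)\Phi\le w(\langle x\rangle|x|)^\theta-\frac14\int_0^\infty e^{-y}ar^2\,dy-\theta\int_0^\sigma e^{-y}a\,dy+(1+b^2)\,u\cdot Qu.
\]
Keep only $y\ge\sigma$ in the second term. The first two terms are then at most $w(\langle x\rangle|x|)^\theta(1-|x|^2/4)\le5w$. If $\sigma\ge1$, the third term is at most $-c\theta$ by \eqref{eq:a}. If $\sigma<1$, it is nonpositive and $w\ge1/e$, so \eqref{eq:tail} holds after increasing $C$.
\end{proof}

\section{Entropy dissipation}\label{sec:entropy}

\citet{Lu} showed that the displacement of a Brenier map is the right test field for entropy estimates of kinetic equations. We borrow this idea. His argument differentiates the map in time, and that step does not accommodate the weight $w$. We instead average over a time window, in the spirit of \citet{AAMN} and \citet{CLW}, and use a single map for the whole window.

Let $\chi(t)=30t^2(1-t)^2$ on $[0,1]$, and zero elsewhere. It is a probability density and $\chi'^2/\chi$ is bounded. Write $\bar f=\int\chi(t)f_t\,dt$. Let $\nu\propto e^{-d\sigma}dx$ be normalized, and let $\pi_w=\nu\otimes du=w\pi/\pi(w)$. By \eqref{eq:convex}, $\pi(\sigma)\le\pi(x\cdot\nabla\sigma)=d/n\le2$. Hence $e^{-2}\le\pi(w)\le1$.

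\begin{lemma}[Entropy of a time average]\label{lem:bulk}
Let $F_t=a+\cP_t^*f_0$, with $a>0$ and $0\le f_0\in C_c^\infty(\cM)$. Then
\[
\Ent_{\pi_w}(\bar F)\le C\int_0^1\!\!\int\frac{|\nabla_uF_t|^2}{nF_t}\,d\pi_w\,dt.
\]
\end{lemma}

\begin{proof}
Let $q_t,j_t$ be the moments of $F_t(x,\cdot)$ and $q,\Sigma$ those of $\bar F(x,\cdot)$, as in Lemma \ref{lem:sphere}. Put $\hat q=q/\nu(q)$. Let $T$ be the Brenier map from $\hat q\nu$ to $\nu$, and $\xi=x-T$.

The Brenier map from $e^{-U_1}$ to $e^{-U_2}$ is globally Lipschitz if $\nabla^2U_1$ is bounded above and $U_2$ is strongly convex \citep{Caf,CP}. This applies here, because $q$ is smooth, positive and constant outside a compact set. The matrix $\nabla T$ is symmetric and nonnegative, and the Monge--Amp\`ere equation holds almost everywhere \citep{McC}:
\[
\log\hat q-d\,\sigma(x)=\log\det\nabla T-d\,\sigma(T).
\]
Strong convexity and the inequality of arithmetic and geometric means give
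\[
-\xi\cdot\nabla\sigma\le\sigma(T)-\sigma(x)-\tfrac12|\xi|^2,\qquad
\tr(\nabla T\,\Sigma)\ge1+\frac1d\log\big(\det\nabla T\,\det(d\Sigma)\big).
\]
Combining the three relations,
\begin{equation}\label{eq:pointwise}
1-\tr(\nabla T\,\Sigma)-\xi\cdot\nabla\sigma\le-\frac1d\big(\log\hat q+\log\det(d\Sigma)\big)-\tfrac12|\xi|^2.
\end{equation}

Test the equation $\partial_tF=\cL^*F$ against $\chi(t)\,w\,u\cdot\xi$. This is allowed since $\xi$ is Lipschitz and $\pi$ has Gaussian tails. By \eqref{eq:key} and $\tr\Sigma=1$,
\begin{align*}
-\int q\,\big[1-\tr(\nabla T\,\Sigma)-\xi\cdot\nabla\sigma\big]d\nu
&=\int_0^1\!\!\int(\chi'-\gamma\chi)\,j_t\cdot\xi\,d\nu\,dt\\
&\le\frac12\int q|\xi|^2d\nu+C\int_0^1\!\!\int\frac{|j_t|^2}{q_t}\,d\nu\,dt.
\end{align*}
Inserting \eqref{eq:pointwise} cancels the terms with $|\xi|^2$ and leaves
\[
\Ent_\nu(q)\le-\int q\log\det(d\Sigma)\,d\nu+C\int_0^1\!\!\int\frac{d|j_t|^2}{q_t}\,d\nu\,dt.
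\]
Finally, $\Ent_{\pi_w}(\bar F)=\Ent_\nu(q)+\int\Ent(\bar F(x,\cdot))\,d\nu$. The claim follows from Lemma \ref{lem:sphere} and the convexity bound $\mathcal I(\bar F)\le\int\chi\,\mathcal I(F_t)\,dt$.
\end{proof}

To return from the time average to a fixed time, we insert a short random delay,
\[
\cJ=\frac1\delta\int_0^\delta\cP_s\,ds.
\]
It is only a device of the proof and will be removed in Section \ref{sec:geometric}. We measure the size of a density by
\[
\cE(f)=\int\Psi(f)\,d\pi,\qquad\Psi(y)=(1+y)^{1+1/d}-1-(1+\tfrac1d)y.
\]
Here $\Psi'(y)=(1+\frac1d)\big((1+y)^{1/d}-1\big)$ is increasing and concave and vanishes at zero. For $y\ge0$,
\begin{equation}\label{eq:Psi}
\frac{y\log(1+y)}{2d}\le\frac{y\Psi'(y)}2\le\Psi(y)\le y\Psi'(y),\qquad
\Psi(y)\le\frac{y^2}d,\qquad\Psi'^2\le(d+1)\Psi\Psi''.
\end{equation}
For the last inequality, note that $\Psi'\cdot(1/\Psi'')'\le d-1$, so that $(\Psi'^2/\Psi'')'\le(d+1)\Psi'$.

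\begin{lemma}[One unit of time]\label{lem:step}
There is $C_1$ such that, if $d\ge C_1K$ and $e^{-d}\le\delta\le\frac16$, then every $0\le h\in C_c^\infty(\cM)$ with $\pi(h)\le1$ satisfies
\[
\cE(\cP_1^*\cJ^*h)\le\Big(1-\frac cK\Big)\cE(h)+\frac{C\log(1/\delta)}d\,\pi(h).
\]
\end{lemma}

\begin{proof}
Let $f_t=\cP_t^*\cJ^*h$ and $G_t=\Psi(f_t)$. Then
\[
\partial_tG=\cL^*G-D,\qquad D=\frac\gamma n\Psi''(f)|\nabla_uf|^2\ge0.
\]
So $\cE(f_t)$ decreases, and the total dissipation is $\cD=\int_0^1\pi(D_t)\,dt=\cE(f_0)-\cE(f_1)$. We bound $\cD$ from below in three stages.

\underline{Stage I: the time average}. The beta integral gives $\Psi''(y)=\int_1^\infty(a+y)^{-1}\omega(da)$, where $\omega(da)$ is a positive multiple of $(a-1)^{1/d-1}da$. By Taylor's formula, the gap $\pi_w(\Psi(\bar f))-\Psi(\pi_w(\bar f))$ is the integral of $\Psi''$ against a nonnegative kernel. With $(a+y)^{-1}$ in place of $\Psi''$, the same integral equals $\Ent_{\pi_w}(a+\bar f)$. Integrating Lemma \ref{lem:bulk} against $\omega$ thus bounds the gap by $C\cD$. Since $\pi_w(\bar f)\le e^2\pi(h)$, \eqref{eq:Psi} gives
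\begin{equation}\label{eq:I}
\int w\,\Psi(\bar f)\,d\pi\le C\cD+\frac Cd\,\pi(h).
\end{equation}

\underline{Stage II: removing the average}. The function $\chi$ is bounded below on $[\frac16,\frac56]$, so $\bar f\ge c\int_{1/3}^{5/6}\cP_s^*h\,ds$. For $t\in[\frac13,\frac23]$ it follows that $f_t\le J\bar f$ pointwise, with $J=C/\delta\ge1$. As $\delta\ge e^{-d}$, we have $J^{1/d}\le C$ and
\[
\Psi'(Jy)\le J^{1/d}\Psi'(y)+2(J^{1/d}-1)\le C\Psi'(y)+\frac{C\log(1/\delta)}d.
\]
The probability density $\chi_1(t)=3\chi(3t-1)$ is supported in $[\frac13,\frac23]$, and $\chi_1\le C\chi$. By \eqref{eq:Psi}, $\int\chi_1G_t\,dt\le C\bar f\,\Psi'(J\bar f)$. With \eqref{eq:I} we obtain
\begin{equation}\label{eq:II}
\int\chi_1\,\pi(wG_t)\,dt\le C\cD+\frac{C\log(1/\delta)}d\,\pi(h).
\end{equation}

\underline{Stage III: removing the weight}. Test the equation for $G$ against $\chi_1\Phi$. Since $\Phi$ is bounded,
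\[
\int\pi\big(G_t(\chi_1\cL\Phi+\chi_1'\Phi)\big)dt=\int\chi_1\,\pi(\Phi D_t)\,dt\ge-C\cD.
\]
Apply Lemma \ref{lem:tail} with $\beta=\chi_1'/\chi_1$, and note that $\chi_1(1+\beta^2)\le C$. This gives
\[
\frac cK\,\cE(f_1)\le C\cD+C\int\chi_1\,\pi(wG_t)\,dt+C\int_0^1\pi(G_t\,u\cdot Qu)\,dt.
\]
For the last term, apply Lemma \ref{lem:sphere} to $G_t+\epsilon$ and let $\epsilon\to0$. By the last inequality in \eqref{eq:Psi}, $\mathcal I(G_t+\epsilon)\le\frac{d+1}\gamma\int D_t\,du$. Hence
\[
\int G_t\,u\cdot Qu\,du\le\frac8d\int G_t\,du+C\int D_t\,du.
\]
Together with \eqref{eq:II},
\[
\frac cK\big(\cE(f_0)-\cD\big)\le C\cD+\frac Cd\,\cE(f_0)+\frac{C\log(1/\delta)}d\,\pi(h).
\]
For $d\ge C_1K$, the term $C\cE(f_0)/d$ is absorbed on the left. We solve for $\cD$ and use $\cE(f_1)=\cE(f_0)-\cD$. Jensen's inequality, $\cE(f_0)\le\cE(h)$, completes the proof.
\end{proof}

The additive error is harmless if, before each unit of time, we set aside the part of the density that is already warm.

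\begin{lemma}[Warming up]\label{lem:warming}
Let $d$ and $\delta$ be as in Lemma \ref{lem:step}, and let $A=\delta^{-C_2K}$ with $C_2\ge1$ large enough. For every probability density $f\in C_c^\infty(\cM)$ and every integer $N\ge0$ there is $g\ge0$ such that
\[
(\cP_1^*\cJ^*)^Nf\le(2N+1)A+g,\qquad\pi(g)\le Cd\,(1+\sup f)^{1/d}e^{-cN/K}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Define
\[
g_0=f,\qquad h_i=g_i\,\Gamma(g_i/A),\qquad g_{i+1}=\cP_1^*\cJ^*h_i.
\]
Each piece set aside satisfies $0\le g_i-h_i\le2A$, and the evolution preserves this bound. So $(\cP_1^*\cJ^*)^Nf\le2NA+g_N$. By \eqref{eq:Psi},
\[
\pi(h_i)\le\pi\big(g_i1_{\{g_i\ge A\}}\big)\le\frac{2d}{\log A}\,\cE(g_i).
\]
Lemma \ref{lem:step} then gives
\[
\cE(g_{i+1})\le\Big(1-\frac cK+\frac{2C}{C_2K}\Big)\cE(g_i)\le\Big(1-\frac c{2K}\Big)\cE(g_i).
\]
Take $g=g_N1_{\{g_N\ge A\}}$ and use $\cE(f)\le2(1+\sup f)^{1/d}$.
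\end{proof}

The initial density enters only through its $d$-th root. This is the source of the gain over Lemma \ref{lem:warm}.

\section{Smoothing}\label{sec:smoothing}

We next show that nearby starting points become hard to distinguish after a short time. The required closeness is only polynomial in $d$ and $\kappa$.

\begin{lemma}[Nearby starting points]\label{lem:near}
There are $t_0\in(0,\frac1{10}]$ and $r_0=(d\kappa)^{-C}$ such that the following holds whenever $\sigma(x)\le2s_*$. We have $\sigma\le\sigma(x)+\frac1{10}$ within distance $\max(t_0,r_0)$ of $x$, and
\[
\|\cP_{t_0}(z,\cdot)-\cP_{t_0}(z',\cdot)\|_{\TV}\le\tfrac14\qquad\text{if }|x-x'|\le r_0\text{ and }|u-u'|\le r_0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:convex}, $|\nabla\sigma|\le C\kappa^{3/2}$ within distance $2$ of $x$. Take $t_0=c/(d\kappa^3)$ with $c$ small, and $r_0\le t_0$. This gives the first claim.

Let $\cP^0_t$ be the kernel of the process without force. The force can be absorbed in the Wiener process. By Girsanov's theorem and Pinsker's inequality, $\cP_{t_0}$ and $\cP^0_{t_0}$ differ by at most $C\sqrt{n\kappa^3t_0}\le\frac1{20}$, from each of the two starting points.

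Without force, the velocity is a Brownian motion on the sphere. Its heat semigroup obeys $\|\nabla_ue^{s\Delta_u}F\|_\infty\le\|F\|_\infty/\sqrt{2s}$ \citep[Section 4.7]{BGL}. So at any fixed time $t_1\le t_0/2$, the two velocities can be coupled to agree except with probability $Cr_0\sqrt{n/t_1}$. If $r_0\le t_1$, the positions are then at most $3t_1$ apart. We apply Lemma \ref{lem:shift} of the appendix to the remaining time. For any $\epsilon\in(0,1]$,
\[
\|\cP^0_{t_0}(z,\cdot)-\cP^0_{t_0}(z',\cdot)\|_{\TV}\le C(t_0+\epsilon)+\frac{Cn^3t_1}{\epsilon^2t_0^7}+Cr_0\sqrt{\frac n{t_1}}.
\]
Choose $c$ and $\epsilon$ to be small constants, then $t_1$, and then $r_0$, as negative powers of $d\kappa$. Each of the three terms is then at most $\frac1{20}$.
\end{proof}

\section{Geometric ergodicity}\label{sec:geometric}

We first control one half of the probability and then iterate.

\begin{lemma}[Half of the mass]\label{lem:half}
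If $\sigma(x)\le2s_*$ and $t\ge0$, there is a measure $0\le\alpha\le\cP_{t_0}(z,\cdot)$ of mass $\frac12$ such that
\[
\|\alpha\cP_t-\tfrac12\pi\|_{\TV}\le(d\kappa)^Ce^{\sigma(x)}e^{-ct/\ell}.
\]
\end{lemma}

\begin{proof}
Let $O(r)=\{z':|x'-x|\le r,\ |u'-u|\le r\}$. The ball of radius $r_0/4$ contains a cube of side $r_0/(2\sqrt d)$. The cap of that radius has measure at least $(r_0/12)^d$, by the usual covering bound. Also $\int e^{-n\sigma}dx\le3^d$. Therefore
\[
\pi\big(O(r_0/4)\big)\ge\Theta^{-d},\qquad\Theta=(d\kappa)^Ce^{\sigma(x)}.
\]
Normalizing a smooth cutoff, we get a probability density $f\le\Theta^d$ supported in $O(r_0/2)$.

By Lemma \ref{lem:near}, $\cP_{t_0}(z,\cdot)$ and $(f\pi)\cP_{t_0}$ have a common part $\alpha$ of mass $\frac12$. By Lemma \ref{lem:warm},
\begin{equation}\label{eq:crude}
\|\alpha\cP_t-\tfrac12\pi\|_{\TV}\le\min\{1,C\Theta^de^{-ct}\}.
\end{equation}
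This proves the claim for $t\ge Cd\log\Theta$, and $Cd\log\Theta\le(d\kappa)^C$ because $\sigma(x)\le2s_*$. We may thus assume $t\le(d\kappa)^C$.

Let $N=\lfloor t/2\rfloor$. The kernel $\cJ^N$ runs the dynamics for an independent time $s\le N\delta$. Starting in $O(r_0/2)$, and for $s\le1$, the position moves by at most $s$. The velocity satisfies $\E|u_s-u_0|^2\le C\kappa^{3/2}s$, since $|\cL(u\cdot u_0)|\le|\nabla\sigma|+\gamma$. So we can fix $\delta=(d\kappa)^{-C}\le\frac16$ such that $(f\pi)\cJ^N$ gives mass at least $\frac34$ to $O(r_0)$. Having done so, we fix $C_3\ge\max(C_1,1)$ such that $d\ge C_3K$ implies $\delta\ge e^{-d}$.

If $d<C_3K$, then $d\le C_3\ell$. The right side of \eqref{eq:crude} is at most its own $d$-th root, hence at most $C\Theta e^{-ct/d}$, and the claim follows.

If $d\ge C_3K$, then $\ell=K$, and we choose $\alpha$ differently. By Lemma \ref{lem:near}, the measures $\cP_{t_0}(z,\cdot)$ and $(f\pi)\cJ^N\cP_{t_0}$ are at distance at most $\frac12$. Let $\alpha$ be a common part of mass $\frac12$. All the kernels commute, so
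\[
\alpha\cP_N\le(f\pi)(\cJ\cP_1)^N\cP_{t_0}.
\]
By Lemma \ref{lem:warming}, $\alpha\cP_N=\alpha'+\alpha''$ with nonnegative parts satisfying $\alpha'\le(2N+1)A\pi$ and $|\alpha''|\le Cd\,\Theta e^{-cN/K}$. Here $(2N+1)A\le(d\kappa)^{CK}$. We apply Lemma \ref{lem:warm} to $\alpha'$ for the remaining time $t-N\ge t/2$:
\[
\|\alpha\cP_t-\tfrac12\pi\|_{\TV}\le\min\{1,(d\kappa)^{CK}e^{-ct}\}+Cd\,\Theta e^{-ct/K}.
\]
The first term is at most its own $K$-th root, which completes the proof.
\end{proof}

We state the main result in the original units.

\begin{theorem}[Geometric ergodicity]\label{thm:main}
Let $d\ge2$ and $\eta>0$, and let $S$ satisfy \eqref{eq:assumption}. There is $c>0$, depending only on $\gamma=\frac12\eta^2(d-1)^{3/2}m^{-1/2}$, with the following property. For every $z_0=(x_0,u_0)\in\cM$ and $t\ge0$, the law of the MCLMC process \eqref{eq:sde} satisfies
\begin{equation}\label{eq:main}
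\|\cP_t(z_0,\cdot)-\pi\|_{\TV}\le d\kappa\,e^{-\lambda t}\,\phi(z_0),
\end{equation}
where, with $\ell=\min\{d,1+\log\kappa\}$ and $\sigma_0=(S(x_0)-\min S)/(d-1)$,
\[
\lambda=\frac c\ell\sqrt{\frac m{d-1}},\qquad
\phi(z_0)=\exp\Big(\min\{\sigma_0,\kappa^2\}+\frac{\sqrt{\sigma_0}}\ell\Big).
\]
In particular, the distance is at most $\varepsilon\in(0,1)$ after the time \eqref{eq:intro}. The expectation of any observable with $|\mathcal O|\le1$ is within twice the right side of \eqref{eq:main} of its stationary value.
\end{theorem}

\begin{proof}
We return to the rescaled units. Write $\varepsilon_t(z)=\|\cP_t(z,\cdot)-\pi\|_{\TV}$. Let $\lambda=c/\ell$, where $c$ is at most $c_0$ and at most the rate constant in Lemma \ref{lem:half}. Fix $t_{\max}<\infty$ and set
\[
H=\sup\big\{e^{\lambda t-\sigma(x)}\varepsilon_t(z):z\in\cM,\ 0\le t\le t_{\max}\big\}.
\]
Then $1\le H<\infty$. All times below are at most $t_{\max}$.

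Suppose $\sigma(x)>s_*$. The strong Markov property at $\tau$, Lemma \ref{lem:far} and Jensen's inequality give
\begin{equation}\label{eq:return}
\varepsilon_t(z)\le He^{s_*-\lambda t}\,\E_ze^{\lambda\tau}\le H\exp\Big(s_*+\frac{\sqrt{\sigma(x)}}\ell-\lambda t\Big).
\end{equation}
On the event $\tau>t$ we used $1\le e^{\lambda(\tau-t)}$. If $\sigma(x)>2s_*\ge10$, it follows that $e^{\lambda t-\sigma(x)}\varepsilon_t(z)\le H/2$.

Suppose $\sigma(x)\le2s_*$. For $t\le t_0$ we have $e^{\lambda t-\sigma(x)}\varepsilon_t(z)\le2$. For $t>t_0$, apply Lemma \ref{lem:half} with the time $t-t_0$. The other half of $\cP_{t_0}(z,\cdot)$ is supported in $\{\sigma\le\sigma(x)+\frac1{10}\}$. Since $\lambda t_0\le\frac1{10}$,
\[
e^{\lambda t-\sigma(x)}\varepsilon_t(z)\le(d\kappa)^C+\tfrac12e^{1/5}H\le(d\kappa)^C+\tfrac23H.
\]

Hence $H\le3(d\kappa)^C$, whatever the value of $t_{\max}$. Using \eqref{eq:return} once more, we have for all $z$ and $t$
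\[
\varepsilon_t(z)\le(d\kappa)^C\exp\Big(C_0\min\{\sigma(x),\kappa^2\}+\frac{\sqrt{\sigma(x)}}\ell-\lambda t\Big).
\]
Since $\varepsilon_t\le1$, we may raise the right side to the power $1/\max(C,C_0)$. This gives \eqref{eq:main} with a smaller $c$.

If $S$ is only $C^2$, convolve it with smooth, symmetric, compactly supported approximations of the identity. This preserves $m$ and $M$, and both $S$ and $\nabla S$ are approximated uniformly. The transition laws and the stationary distributions therefore converge weakly. Total variation is lower semicontinuous under weak convergence, so \eqref{eq:main} passes to the limit.
\end{proof}

\section{Application to the Gaussian target}\label{sec:gaussian}

The isotropic Gaussian shows how close Theorem \ref{thm:main} is to optimal. Let $t_{\mathrm{mix}}(s)$ be the first time at which $\|\cP_t(z,\cdot)-\pi\|_{\TV}\le\frac14$ for all $z$ with $\sigma(x)\le s$.

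\begin{theorem}[Optimality]\label{thm:lower}
For $S(x)=m|x|^2/2$ and $s\ge1$,
\[
c\,(\sqrt s+\log d)-C\le\frac{t_{\mathrm{mix}}(s)}{t_*}\le C\,(\sqrt s+\log d).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main} with $\kappa=1$. For the lower bound we use the rescaled units, in which $\sigma=|x|^2/2$.

We have $\pi(|x|\le2)\ge\frac12$. A particle started at $|x|=\sqrt{2s}$ cannot reach this ball before time $\sqrt{2s}-2$. This gives the term $\sqrt s$.

Next start at $x=(1,0,\ldots,0)$, and let $Y=x_1^2+u_1^2+1/d$. Direct computation gives
\[
\cL Y=2u_1^2\,(u\cdot x)+\frac{2\gamma}n(1-d\,u_1^2),\qquad|\nabla_uY|^2\le4Y,
\]
so $\cL\log Y\ge-2|x|-12\gamma$. By \eqref{eq:V}, $\cL\log V\le C-c|x|$. Moreover $\log V\ge-C$ everywhere, and $\log V\le C$ at the starting point. Hence $\E\int_0^t|x_{t'}|\,dt'\le C(1+t)$, and so $\E\log Y_t\ge-C(1+t)$.

The unit speed gives $\log Y_t\le2(1+t)$. By Markov's inequality for $2(1+t)-\log Y_t$, we have $Y_t\ge e^{-C(1+t)}$ with probability at least $\frac34$. On the other hand $\pi(Y)\le4/d$, so $\pi(Y\ge16/d)\le\frac14$. The distance to $\pi$ is thus at least $\frac12$ as long as $e^{-C(1+t)}\ge16/d$. This gives the term $\log d$.
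\end{proof}

It follows that, at fixed $\gamma$, no bound of the form \eqref{eq:main} with a prefactor polynomial in $d$ can have a rate of larger order than $\sqrt{m/d}$ throughout the class \eqref{eq:assumption}.

\section{Conclusions}

We have shown that MCLMC on a smooth, strongly convex potential needs no warm start. From any point with $S-\min S=O(d)$, it mixes in a time $\sqrt{d/m}$ multiplied by logarithms. For bounded condition number, the worst-case mixing time has exact order $\sqrt{d/m}\,\log d$ as $d\to\infty$.

We do not know whether the factor $\ell\le1+\log\kappa$ in the rate is necessary. It comes from Lemma \ref{lem:tail}. Nor do we claim that the term $\min\{\sigma_0,\kappa^2\}$ is optimal for large $\kappa$. Our results concern the continuous-time process, and a bound on the number of gradient evaluations would also require an analysis of the integrator.

\begin{thebibliography}{99}

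\bibitem[Albritton et~al.(2024)]{AAMN} D.~Albritton, S.~Armstrong, J.-C.~Mourrat, and M.~Novack. Variational methods for the kinetic Fokker--Planck equation. \emph{Anal. PDE}, 17, 2024.

\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Caffarelli(2000)]{Caf} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem[Cao et~al.(2023)]{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem[Chewi and Pooladian(2023)]{CP} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.

\bibitem[Dolbeault et~al.(2013)]{DKMS} J.~Dolbeault, A.~Klar, C.~Mouhot, and C.~Schmeiser. Exponential rate of convergence to equilibrium for a model describing fiber lay-down processes. \emph{Appl. Math. Res. Express}, 2013.

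\bibitem[Dolbeault et~al.(2015)]{DMS} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem[Eberle and L\"orler(2026)]{EL} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

\bibitem[Grothaus et~al.(2012)]{GKMS} M.~Grothaus, A.~Klar, J.~Maringer, and P.~Stilgenbauer. Geometry, mixing properties and hypocoercivity of a degenerate diffusion arising in technical textile industry. arXiv:1203.4502, 2012.

\bibitem[Grothaus and Stilgenbauer(2014)]{GS} M.~Grothaus and P.~Stilgenbauer. Hypocoercivity for Kolmogorov backward evolution equations and applications. \emph{J. Funct. Anal.}, 267, 2014.

\bibitem[H\'erau et~al.(2011)]{HHS} F.~H\'erau, M.~Hitrik, and J.~Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu}, 10, 2011.

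\bibitem[Kolb et~al.(2013)]{KSW} M.~Kolb, M.~Savov, and A.~W\"ubker. (Non-)ergodicity of a degenerate diffusion modeling the fiber lay down process. \emph{SIAM J. Math. Anal.}, 45, 2013.

\bibitem[Li and Lu(2026)]{LiLu} B.~Li and J.~Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083, 2026.

\bibitem[Lu(2026)]{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem[Lu and Luo(2026a)]{LuLuoA} J.~Lu and Y.~Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.

\bibitem[Lu and Luo(2026b)]{LuLuoB} J.~Lu and Y.~Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921, 2026.

\bibitem[McCann(1997)]{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.

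\bibitem[Mitra et~al.(2026)]{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem[Monmarch\'e and Wang(2026)]{MW} P.~Monmarch\'e and L.~Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem[Mueller and Weissler(1982)]{MuW} C.~E.~Mueller and F.~B.~Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. \emph{J. Funct. Anal.}, 48, 1982.

\bibitem[Robnik et~al.(2022)]{MCHMC} J.~Robnik, G.~B.~De~Luca, E.~Silverstein, and U.~Seljak. Microcanonical Hamiltonian Monte Carlo. arXiv:2212.08549, 2022.

\bibitem[Robnik and Seljak(2024)]{RS} J.~Robnik and U.~Seljak. Fluctuation without dissipation: Microcanonical Langevin Monte Carlo. In \emph{6th Symposium on Advances in Approximate Bayesian Inference}, 2024. arXiv:2303.18221.

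\bibitem[Ver~Steeg and Galstyan(2021)]{ESH} G.~Ver~Steeg and A.~Galstyan. Hamiltonian dynamics with non-Newtonian momentum for rapid sampling. \emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[Wei(2021)]{Wei} D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64, 2021.

\bibitem[Weissler(1980)]{Weissler} F.~B.~Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \emph{J. Funct. Anal.}, 37, 1980.

\end{thebibliography}

\appendix
\section{}

The following estimate for the process without force was used in Lemma \ref{lem:near}. Its proof is Malliavin's integration by parts in two Gaussian variables.

\begin{lemma}[Shift of the position]\label{lem:shift}
For $t,\epsilon\in(0,1]$ and $a\in\R^d$,
\[
\|\cP^0_t((x,u),\cdot)-\cP^0_t((x+a,u),\cdot)\|_{\TV}\le C\Big(t+\epsilon+\frac{n^3|a|}{\epsilon^2t^7}\Big).
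\]
\end{lemma}

\begin{proof}
\underline{Reduction to a plane}. Choose a plane containing $u$ and $a$, and identify it with $\mathbb C$ so that $u=1$. Write the velocity as $u_s=(R_se^{i\vartheta_s},u_s^\perp)$. For $d=2$ we have $R_s=1$. The nonnegative process $1-u_s\cdot u$ starts at zero and has drift at most $\gamma$. By optional stopping, $R_s\ge\frac12$ on $[0,t]$ except with probability $2\gamma t$.

We condition on a path $u^\perp$ with this property. By the skew product decomposition of spherical Brownian motion, $\vartheta$ is then a centered Gaussian process with independent increments. Its variance grows at the rate $2\gamma/(nR_s^2)\in[2\gamma/n,8\gamma/n]$. The final state is determined by $\vartheta_t$ and
\[
Y=\int_0^tR_se^{i\vartheta_s}ds.
\]

Put $v=t/n$. Let $h_1,h_2\ge0$ be symmetric tent functions on $[0,t/3]$ and $[2t/3,t]$, normalized in the Cameron--Martin space of $\vartheta$. They are orthonormal, and their heights lie between $c\sqrt v$ and $C\sqrt v$. Thus $\vartheta=\vartheta^\circ+\zeta_1h_1+\zeta_2h_2$, where $\zeta$ is a standard Gaussian vector independent of $\vartheta^\circ$. The endpoint $\vartheta_t$ does not depend on $\zeta$. The first and second derivatives of $Y$ in $\zeta$ are bounded by $C$, and
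\[
\partial_{\zeta_j}Y=iA_j,\qquad A_j=\int_0^tR_sh_j(s)e^{i\vartheta_s}ds,\qquad\det\partial_\zeta Y=\operatorname{Im}(\bar A_1A_2).
\]

\underline{Nondegeneracy}. By Doob's inequality, $\vartheta$ oscillates by at most $1$ on each of the two supports, except with probability $Cv$. In that case $|A_j|\ge ct\sqrt v$.

Let $Z=\vartheta_{2t/3}-\vartheta_{t/3}$. It is Gaussian with variance between $cv$ and $Cv$, so the density of $e^{iZ}$ on the circle is at most $C/\sqrt v$. It is also independent of the pair $(A_1,e^{-iZ}A_2)$. Hence $\det\partial_\zeta Y=|A_1||A_2|\sin(Z+Z')$ with $Z'$ independent of $Z$. For $\varrho=\epsilon t^2v^{3/2}\le1$ we conclude that
\[
\mathbb P\big(|\det\partial_\zeta Y|\le2\varrho\big)\le C(v+\epsilon).
\]

\underline{Integration by parts}. Let $\Gamma$ be the cutoff from Lemma \ref{lem:warming}, and set
\[
\Gamma_*=\Gamma(\det\partial_\zeta Y/\varrho),\qquad X=\Gamma_*\,(\partial_\zeta Y)^{-1}a.
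\]
Then $|X|+|\operatorname{div}_\zeta X|\le C|a|/\varrho^2$. Let $F$ be a smooth, compactly supported function of the final state, with $|F|\le1$. For fixed $\vartheta^\circ$ we view it as a function of $Y$. Integrating by parts in $\zeta$, for $0\le s\le1$,
\[
\big|\E\big[\Gamma_*\,a\cdot\nabla F(Y+sa)\big]\big|
=\big|\E\big[F(Y+sa)\,(X\cdot\zeta-\operatorname{div}_\zeta X)\big]\big|\le\frac{C|a|}{\varrho^2}.
\]
Integration over $s$ gives $|\E[F(Y+a)-F(Y)]|\le C|a|/\varrho^2+2\,\E(1-\Gamma_*)$. Since $\varrho^2=\epsilon^2t^7/n^3$ and $v\le t$, averaging over $u^\perp$ proves the lemma.
\end{proof}

\end{document}
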